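# MONOTONICITY OF CLUSTERING WITH RELATIONAL CONSTRAINT: THE EXACT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Ferligoj and Batagelj stated in 1982 that three inequalities on the Lance and Williams coefficients are necessary and sufficient for monotonicity of hierarchical clustering under every relational constraint. We show that they are not sufficient, and we find the missing condition. The resulting criterion is exact for constant coefficients, for coefficients chosen freely from a given set, and for a class of size-dependent strategies that includes the classical ones. For constant symmetric coefficients it remains exact on metric data, outside one exceptional family. We also determine the incomplete constraint graphs on which the three inequalities alone are exact for constant coefficients, and the families of graphs on which the new condition is necessary. For a given graph and given coefficients, deciding whether monotonicity is guaranteed is coNP-complete.

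Key words: constrained clustering, Lance and Williams formula, inversions.

A dendrogram can be read as a sequence of nested clusterings when no cluster has a lower level than its parts. If only neighbouring clusters may be fused, most of the usual strategies lose this property. The standard criterion for retaining it is the theorem of Ferligoj and Batagelj [1982].

Their proof examines a single fusion and takes the dissimilarities entering it to be nonnegative. Under a constraint, however, the procedure can itself produce negative values between clusters that are not yet neighbours. These values can grow over many steps and eventually cause an inversion. In this paper we determine when this happens. The answer depends on the whole run, and no test on a bounded number of units detects all the failures.

## Hierarchical Clustering Problem

We use the following notions:

- $E$ is a finite set of *units*.
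- $D=[d(X,Y)]$ is a *dissimilarity matrix*: symmetric and nonnegative, with zero diagonal.
- $R\subseteq E\times E$ is a symmetric and reflexive relation. The graph $(E,R)$ is always assumed connected.
- Two disjoint clusters are *neighbours* if a unit of one is related to a unit of the other.

The procedure is that of Ferligoj and Batagelj [1982]:

1. Start with the singletons, each at level $h=0$.
2. While more than one cluster remains:

   2.1. Choose neighbours $P,Q$ with the smallest $d(P,Q)$.

   2.2. Replace them by $P\cup Q$, at level $h(P\cup Q)=d(P,Q)$.

   2.3. For every other cluster $K$, apply the formula of Lance and Williams [1967]:

$$d(P\cup Q,K)=\alpha_1d(P,K)+\alpha_2d(Q,K)+\beta d(P,Q)+\gamma\,|d(P,K)-d(Q,K)|.\tag{1}$$

We call $\theta=(\alpha_1,\alpha_2,\beta,\gamma)$ a *coefficient vector*. A *run* is any execution of the procedure: ties may be broken in any way, and either of the fused clusters may be called $P$. A run is *monotonic* if $h(P\cup Q)\ge\max(h(P),h(Q))$ at every fusion.

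We need one parameter of the constraint. Let $\ell(R)$ be the largest $\ell$ such that $(E,R)$ contains two disjoint paths of $\ell$ units each, with no edge between them. The paths need not be induced, and $\ell(E\times E)=0$.

## Monotonicity under a Relational Constraint

The conditions of Ferligoj and Batagelj are

$$\begin{aligned}
&\text{(i)}&&\alpha_1+\alpha_2\ge0,\\
&\text{(ii)}&&\gamma+\min(\alpha_1,\alpha_2)\ge0,\\
&\text{(iii)}&&\min\bigl(\alpha_1+\alpha_2,\ \gamma+\min(\alpha_1,\alpha_2)\bigr)+\beta\ge1.
\end{aligned}$$

A set $\Theta$ of vectors satisfies them if each of its members does. The missing condition concerns the set as a whole:

$$\text{(iv)}\qquad \beta\ge0\ \text{ for all }\theta\in\Theta,\qquad\text{or}\qquad\gamma\ge\max(\alpha_1,\alpha_2)\ \text{ for all }\theta\in\Theta.$$

**Theorem 1.** *Suppose that each application of (1) may use any vector from a nonempty set $\Theta$. All runs, for all $D$ and $R$, are monotonic iff $\Theta$ satisfies (i)–(iv).*

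*If (i)–(iii) hold and (iv) fails, there is a number $N(\Theta)$ such that every $R$ with $\ell(R)\ge N(\Theta)$ has a nonmonotonic run on some metric $D$. The metric can be chosen so that no ties occur before the fusion that violates monotonicity.*

Constant coefficients are the case $|\Theta|=1$. The proofs of all the theorems are in the Appendix.

### Strategies Depending on Cluster Sizes

In practice the vector is prescribed by the sizes of the clusters, so a counterexample cannot select it freely. Call a strategy *proportional* if its vector is a function of the ratios $|P|:|Q|:|K|$.

**Theorem 2.** *Consider a proportional strategy in which $\alpha_1+\alpha_2$ is always positive, and $\beta$ is either always nonnegative or always negative. All its runs, for all $D$ and $R$, are monotonic iff its set of vectors satisfies (i)–(iv).*

*If (i)–(iii) hold and (iv) fails, then for each $\varepsilon\in(0,1)$ there is a nonmonotonic run in which $(E,R)$ is a path and all dissimilarities between distinct units lie in $[1-\varepsilon,1+\varepsilon]$.*

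The theorem applies to the minimum, maximum, group average, centroid, median and Ward strategies. It also applies to the two modifications of Ward's strategy proposed by Ferligoj and Batagelj. The maximum strategy and both modifications satisfy (i)–(iv), so their monotonicity is confirmed.

### Metric Dissimilarities

The triangle inequality permits weaker conditions only in one family of constant symmetric coefficients.

**Theorem 3.** *Let the coefficients be constant, with $\alpha_1=\alpha_2=\alpha$.*

*(a) Suppose that $\alpha\ne1/2$ or $\gamma\ge-1/2$. All runs, for all metrics $D$ and all $R$, are monotonic iff (i)–(iv) hold.*

*(b) Suppose that $\alpha=1/2$ and $\beta\ge8G+16G^2$, where $G=3/2+|\gamma|$. Then all runs, for all metrics $D$ and all $R$, are monotonic.*

Part (b) includes vectors that violate (ii), so the restriction in (a) cannot be removed.

### Prescribed Constraints

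Let the coefficients be constant. A vector is *safe on $R$* if all its runs with constraint $R$ are monotonic, for every $D$. It is *critical* if it satisfies (i)–(iii), $\beta<0$ and $\gamma<\max(\alpha_1,\alpha_2)$. Thus the critical vectors are those accepted by the 1982 criterion and rejected by Theorem 1.

**Theorem 4.**

*(a) Let $R\ne E\times E$. A noncritical vector is safe on $R$ iff it satisfies (i)–(iii). All critical vectors are safe on $R$ iff $(E,R)$ is a complete multipartite graph.*

*(b) Let $\mathcal F$ be a family of constraints. Some critical vector is safe on every member of $\mathcal F$ iff $\ell$ is bounded on $\mathcal F$.*

*(c) Given $R$ and a rational vector, deciding whether the vector is safe on $R$ is coNP-complete. This holds even for $\alpha_1=\alpha_2$ and $\gamma=0$.*

By (b), condition (iv) is necessary on the family of paths and on the family of square grids. Also, for every $n$ there is a critical vector whose smallest counterexample has more than $n$ units.

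## Some Other Results on Monotonicity

For unconstrained clustering, Milligan [1979] gave sufficient conditions on the coefficients, and Batagelj [1981] gave necessary and sufficient ones. Gagolewski, Cena, James and Beliakov [2023] studied the same question for linkages based on ordered weighted averages. Chen and Van Ness [1994] determined when (1) preserves the triangle inequality. Theorem 3 concerns a different question, since only the initial matrix is required to be metric.

For constrained clustering, the closest work is Ferligoj and Batagelj [1982]. Conditions (i)–(iii), their derivation from three clusters, and the one-step estimate (3) below are theirs. Randriamihamison, Vialaneix and Neuvial [2021] analysed reversals for Ward's linkage and for alternative definitions of the level. They quote the 1982 conditions as necessary and sufficient, and we know of no earlier correction.

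## Example

Take the points
$$X_1=(-4,0),\qquad X_2=(4,0),\qquad X_3=(0,7),\qquad X_4=(0,-5),$$
with squared Euclidean distances and the path $X_1X_2X_3X_4$ as constraint. Then
$$d_{12}=64,\qquad d_{13}=d_{23}=65,\qquad d_{14}=d_{24}=41,\qquad d_{34}=144.$$
The vector $(5,5,-8,4)$ satisfies (i)–(iii). Its run, shown in Table 1, has no ties and only positive levels, but it is not monotonic.

TABLE 1. A nonmonotonic run satisfying (i)–(iii)

| Cluster formed | Level | Value to $X_3$ | Value to $X_4$ |
|---|---|---|---|
| $\{X_1,X_2\}$ | 64 | 138 | −102 |
| $\{X_1,X_2,X_3\}$ | 138 | | 90 |
| $E$ | 90 | | |

The value $-102$ locates the gap in the 1982 proof. Case 1 of its sufficiency argument discards the term $(\alpha_2'-\gamma)d_{kq}$ as nonnegative.

## Conclusion

Conditions (i)–(iii) control one fusion when its inputs are nonnegative. Condition (iv) ensures that negative values either never arise or never receive a positive weight. In the settings of Theorems 1 and 2 there is no third way to guarantee monotonicity.

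Three questions are not settled here. For an individual size-dependent strategy outside the class of Theorem 2, we have proved only sufficiency. For metric data with $\alpha=1/2$ and $\gamma<-1/2$, we have not found the exact range of $\beta$. Finally, the Example shows that (i)–(iii) do not suffice for squared Euclidean data, but we have no exact criterion for such data.

## Appendix: The Proofs of the Monotonicity Theorems

Put $\sigma=\alpha_1+\alpha_2$ and $h=d(P,Q)$. Let $x\ge y$ be the numbers $d(P,K),d(Q,K)$ in decreasing order. Then (1) reads
$$d(P\cup Q,K)=ax+by+\beta h,\qquad a+b=\sigma.\tag{2}$$
Here $(a,b)$ is $(\alpha_1+\gamma,\alpha_2-\gamma)$ or $(\alpha_2+\gamma,\alpha_1-\gamma)$, according as $x$ belongs to $P$ or to $Q$. We call these the two *orientations*. Conditions (i)–(iii) say that, in both orientations,
$$\sigma\ge0,\qquad a\ge0,\qquad \sigma+\beta\ge1,\qquad a+\beta\ge1.$$
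The inequality $\gamma\ge\max(\alpha_1,\alpha_2)$ says that $b\le0$ in both.

A fusion at level $h$ has a *drop* if $d(P\cup Q,K)<h$ for some neighbour $K$ of $P\cup Q$. If there are no drops, the successive levels are nonnegative and nondecreasing. After a drop, the next fusion has level below $h$. It must involve $P\cup Q$, because all other pairs of neighbours have values at least $h$. Hence *a run is monotonic iff it has no drop* (compare Randriamihamison et al., 2021, Proposition 1).

### Three Lemmas

In Lemmas 1 and 2 the initial matrix may have negative entries.

**Lemma 1.** *Fix a sequence of fusions, not necessarily of nearest pairs, together with the vectors used, all having $\sigma>0$. Assign a real number $\eta(A,B)$ to each pair of clusters present at its end. The initial matrix can be changed, linearly in $\eta$, so that:*

- *each final value $d(A,B)$ changes by $\eta(A,B)$;*
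- *each earlier value between a part of $A$ and a part of $B$ changes by a positive multiple of $\eta(A,B)$;*
- *values inside a final cluster, and hence the levels, do not change.*

*Proof.* Extend $\eta$ backwards. When undoing the fusion of $P$ and $Q$, put $\eta(P,Q)=0$ and
$$\eta(P,K)=\eta(Q,K)=\eta(P\cup Q,K)/\sigma,$$
with the $\sigma$ of that update. Add the resulting numbers for singletons to the initial matrix. In (1), adding $t$ to both $d(P,K)$ and $d(Q,K)$ adds $\sigma t$ to the result. By forward induction, every value changes by its $\eta$. ∎

**Lemma 2.** *Suppose a run has a drop at step $T$, and all vectors used before that step have $\sigma>0$. An arbitrarily small nonnegative change of the initial entries makes each of the first $T$ fused pairs the unique nearest pair of neighbours, and preserves the drop.*

*Proof.* For $t=T,T-1,\dots,1$ in turn, apply Lemma 1 to the first $t-1$ fusions. Take $\eta=0$ on the pair fused at step $t$, and a small $\eta>0$ on all other pairs. Step $t$ becomes strict and the earlier steps remain valid. For fixed fusions and vectors, all values are continuous in the initial matrix. So for small $\eta$ the later steps remain strict and the drop persists. ∎

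The next construction is the main tool. Let $B_1,\dots,B_m$ be disjoint paths of $2^k$ units each, called *blocks*. Put $d=1$ inside each block and $d=1+\omega_{uv}$ between $B_u$ and $B_v$. We require $\omega_{uv}\ge0$ whenever these blocks are neighbours, and we set $\omega_{uu}=0$. In *round* $j=0,\dots,k-1$, fuse the consecutive segments of $2^j$ units in pairs, in every block.

Suppose that the updates with a third segment of $2^j$ units have parameters $\sigma,\beta$, and those with a third segment of $2^{j+1}$ units have parameters $\sigma',\beta'$. Suppose that these do not depend on $j$ and come from vectors satisfying (i) and (iii). Put
$$\tau=\sigma+\beta\ge1,\qquad\lambda=\sigma'\tau+\beta'\ge1,\qquad\mu=\sigma\sigma'.$$

**Lemma 3.** *After $j$ rounds, the value between distinct segments of $B_u$ and $B_v$ is $\lambda^j+\mu^j\omega_{uv}$. Every fusion in round $j$ has level $\lambda^j$, and no pair of neighbouring segments has a smaller value during that round. If $\beta,\beta'<0$, then $\lambda<\mu$.*

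*Proof.* Use induction on $j$. In each update the two arguments $x,y$ are equal. During round $j$, the value of a pair of segments is therefore
$$\lambda^j+\mu^j\omega_{uv},\qquad \tau\lambda^j+\sigma\mu^j\omega_{uv},\qquad\text{or}\qquad\lambda^{j+1}+\mu^{j+1}\omega_{uv},$$
according as none, one or both of them were formed in this round. For neighbours $\omega_{uv}\ge0$, so all three numbers are at least $\lambda^j$. Finally, $\lambda-\mu=\sigma'\beta+\beta'$. ∎

Thus, for negative $\beta,\beta'$, differences between blocks grow exponentially faster than the levels.

We also need the following observation. Suppose that one vector is used throughout, and a unit outside the blocks has the same dissimilarity $u_0$ to all their units. Then its value to every segment of $2^j$ units is $u_j$, where $u_{j+1}=\sigma u_j+\beta\lambda^j$.

### Proof of Theorem 1

*Sufficiency.* Suppose that no drop has occurred so far, and let $K$ be a neighbour of $P\cup Q$. Then $x\ge h\ge0$, and (i)–(iii) give
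$$ax+by+\beta h\ \ge\ \begin{cases}\sigma x+\beta h\ge h&\text{if }b\le0,\\ ax+\beta h\ge h&\text{if }b>0\text{ and }y\ge0.\end{cases}\tag{3}$$
Under the second alternative of (iv), always $b\le0$. Under the first, all values remain nonnegative by induction, because $ax+by=a(x-y)+\sigma y$. In either case there is no drop.

*Necessity of (i)–(iii).* Every connected graph with $R\ne E\times E$ contains an induced path on three units. Give its first edge the value 1, its second edge the value $x\ge1$, and its two ends the value $y\in\{0,x\}$. Give all other pairs the value 1, and fuse the first edge. Absence of a drop requires
$$ax+by+\beta\ge1\qquad(x\ge1,\ y\in\{0,x\}).\tag{4}$$
Taken in both orientations, (4) is equivalent to (i)–(iii).

*Necessity of (iv).* Suppose that (i)–(iii) hold and (iv) fails. Then $\Theta$ contains a vector $\theta$ with $\beta<0$, and a vector $\theta^*$ having an orientation $(a^*,b^*)$ with $b^*>0$. We use $\theta$ at all steps before the last one of the construction. In Lemma 3 we then have $\mu=\sigma^2$ and
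$$1\le\tau\le\lambda<\sigma\tau,$$
because $\sigma>1$ and $\lambda-\tau=(\sigma-1)\tau+\beta\ge\sigma-1+\beta\ge0$.

Let $\ell(R)\ge2^{k+1}$. We first find disjoint paths $K,Q$ of $2^k$ units each, with no edge between them, and a unit $Z$ neighbouring both. Take paths $K_0,Q_0$ as in the definition of $\ell$. Let $V_0,\dots,V_r$ be a shortest path from $K_0$ to $Q_0$, so that $r\ge2$, and put $Z=V_{r-1}$. Extend the longer part of $K_0$ ending at $V_0$ by $V_1,\dots,V_{r-2}$, and let $K$ consist of the last $2^k$ units. Let $Q$ be a subpath of $Q_0$ with $2^k$ units that contains $V_r$. By minimality of $r$, there is no edge between $K$ and $Q$.

Define $D$ as follows:

- $d=1$ inside $K$ and inside $Q$, and $d=3/4$ between them;
- $d=u_0=(\lambda/\tau)^k$ between $Z$ and the units of $K\cup Q$;
- $d=M=\sigma^ku_0$ for all other pairs.

Each triangle either has all sides in $[3/4,1]$, or has positive sides of which the two longest are equal. Hence $D$ is a metric, and all its triangle inequalities on distinct units are strict.

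Perform the $k$ rounds on the blocks $K,Q$. For $j\le k$, the values from $Z$ satisfy
$$\lambda^j\le\tau^ju_0\le u_j\le\sigma^ju_0.$$
The first inequality follows from the choice of $u_0$. The others follow by induction, since $u_j\ge\lambda^j$ implies $\tau u_j\le u_{j+1}\le\sigma u_j$. In the same way, the values from all other outside units remain at least $M\ge u_k$. By Lemma 3 the rounds are therefore valid steps of a run.

We may next fuse $Z$ with $Q$, at level $h=u_k$. At this moment $d(Z,K)=h$ and $d(Q,K)=\lambda^k-\mu^k/4<h$. Using $\theta^*$ in the chosen orientation gives
$$d(Q\cup\{Z\},K)=(a^*+\beta^*)h+b^*\bigl(\lambda^k-\mu^k/4\bigr).$$
Now $\lambda^k\le h\le(\sigma\lambda/\tau)^k$ and $\sigma\lambda/\tau<\mu$. So there is a drop for some $k$ that depends only on $\theta$ and $\theta^*$. Take $N(\Theta)=2^{k+1}$. Lemma 2 removes the ties, and a sufficiently small change leaves $D$ a metric. ∎

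### Proof of Theorem 2

Sufficiency follows from Theorem 1.

For necessity, fix three sizes and an orientation of the corresponding vector. Divide a path into intervals $P,Q,K$ of these sizes. Place $K$ at one end, and place $P$ or $Q$ in the middle according to the orientation. Starting from the zero matrix, build the three intervals by fusions of neighbours.

By Lemma 1 we can change the initial matrix so that $d(P,Q)=1$, and the values from $K$ to the middle and far intervals are any prescribed $x\ge1$ and $y\le x$. The earlier levels remain zero, and all values between neighbours are nonnegative. The fusions are therefore valid, and $P,Q$ may be fused next. The new value is $ax+by+\beta$. If $y\ge0$, the initial matrix is nonnegative. Hence (4), and with it (i)–(iii), is necessary for all sizes.

Suppose now that (i)–(iii) hold and (iv) fails. Then $\beta$ is always negative, and $b>0$ for some sizes and orientation. Use these, with $x=1$ and a sufficiently negative $y$. We obtain a real matrix $D^*$ on a path of $m$ units that is nonnegative on neighbours and has a run with a drop. By Lemma 2 we may assume that all choices up to the drop are strict. Every matrix sufficiently close to $D^*$ then has a run with a drop.

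Divide a path of $m2^k$ units into $m$ consecutive blocks of equal size. Put $\omega_{uv}=\delta D^*_{uv}$, where $\delta>0$ is so small that all $|\omega_{uv}|\le\varepsilon$. Lemma 3 applies, with the vectors for the ratios $1:1:1$ and $1:1:2$. After the rounds, the values between distinct blocks, divided by $\delta\mu^k$, are
$$D^*_{uv}+\delta^{-1}(\lambda/\mu)^k.$$
These tend to $D^*_{uv}$ as $k\to\infty$. The blocks have equal sizes, so the strategy uses the same vectors on them as on $m$ single units. Since (1) is positively homogeneous, the run can be continued to a drop when $k$ is large. ∎

### Proof of Theorem 3

(a) Sufficiency follows from Theorem 1. For necessity, consider a path on three units. The configurations $h=1$, $y=x\ge1$ and $h=x=1$, $0<y\le1$ are metrics. They give $\sigma\ge0$, $\sigma+\beta\ge1$ and, as $y\to0$, $a+\beta\ge1$. Thus (i) and (iii) hold.

Suppose that (ii) fails, so that $a<0$. Then $\beta>1$, and $\sigma\ne1$ by hypothesis. We can choose $k\ge1$ such that
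$$\kappa=a\max(1,\sigma^k)+b\min(1,\sigma^k)<0,$$
taking $k=1$ if $\sigma=0$.

Consider a path consisting of a block $B$ of $2^k$ units, followed by $X$ and then $Y$. Put $d=1$ inside $B$, $d=u_0\ge1$ between $X$ and $B$, and $d=M\ge u_0$ between $Y$ and all other units. This is a metric. If $\sigma>0$, then $u_j\ge\sigma^ju_0$, and we choose $u_0$ so large that $u_j\ge\lambda^k$ for all $j\le k$. If $\sigma=0$, we take $u_0=1$.

For large $M$ the rounds on $B$ are valid. They are followed by the fusion of $B$ with $X$, at a level independent of $M$. Since $d(B,Y)=\sigma^kM+O(1)$, the new value to $Y$ is $\kappa M+O(1)$. This is a drop for large $M$. Hence (ii) holds, and (iv) follows from the metric counterexample of Theorem 1.

(b) Put $\Lambda=4G+8G^2$, so that $\beta\ge2\Lambda$. Give each cluster $A$ a representative unit $X_A$ and an offset $e(A)$. A singleton represents itself and has offset zero. At a fusion of level $h$, put $X_{P\cup Q}=X_P$ and $e(P\cup Q)=e(P)+\beta h$. Define
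$$\Delta(A,B)=|d(A,B)-d(X_A,X_B)-e(A)-e(B)|.$$
We prove by induction that the levels are nonnegative and that all present pairs satisfy
$$\Delta(A,B)\le4G\max(h(A),h(B))+8G^2\min(h(A),h(B)).\tag{5}$$
Since $e(A)\ge\beta h(A)$, these statements imply $d(A,B)\ge\Lambda\max(h(A),h(B))$. In particular, they exclude drops.

Initially (5) is trivial. When $P,Q$ are fused, the induction hypothesis gives $h\ge\Lambda\max(h(P),h(Q))\ge0$ and $h\ge h(K)$. Therefore
$$\Delta(P,Q)\le h,\qquad \Delta(P,K),\ \Delta(Q,K)\le h+4Gh(K).$$
By the triangle inequality,
$$\begin{aligned}|d(P,K)-d(Q,K)|&\le d(X_P,X_Q)+e(P)+e(Q)+\Delta(P,K)+\Delta(Q,K)\\&\le h+\Delta(P,Q)+\Delta(P,K)+\Delta(Q,K)\\&\le4h+8Gh(K).\end{aligned}$$
For $\alpha=1/2$, the value (1) differs from $d(P,K)+\beta h$ by at most $(G-1)|d(P,K)-d(Q,K)|$. Hence
$$\Delta(P\cup Q,K)\le\Delta(P,K)+(G-1)\bigl(4h+8Gh(K)\bigr)\le4Gh+8G^2h(K),$$
which is (5). ∎

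### Proof of Theorem 4

**(a)** Inequality (4) was derived on every $R\ne E\times E$. Together with the sufficiency part of Theorem 1, it proves the first statement.

In a complete multipartite graph, a connected cluster with at least two units is a neighbour of every other cluster. Thus pairs that are not neighbours consist of singletons, and they retain their nonnegative initial values. Until a drop occurs, values between neighbours are also nonnegative. So $y\ge0$ in (3), and (i)–(iii) exclude a first drop.

A graph that is not complete multipartite has an edge $X_1X_2$ and a unit related to neither end. By connectedness, some unit $X_4$ is at graph distance exactly two from $\{X_1,X_2\}$. Let $X_3$ be an intermediate unit. Give these four units the dissimilarities of the Example, and give all other pairs the value 144. With the critical vector $(5,5,-8,4)$, the first two fusions are those of Table 1, and the second has a drop.

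**(b)** If $\ell$ is unbounded, apply Theorem 1. Suppose that $\ell\le L$ on $\mathcal F$. Choose the symmetric vector with
$$a=5,\qquad b=\frac1{9\cdot50^L},\qquad\beta=-1,$$
that is, $\alpha_1=\alpha_2=(5+b)/2$ and $\gamma=(5-b)/2$. This vector is critical.

We use the Horton–Strahler order of the dendrogram, which we call *rank*. Singletons have rank 0. The rank of $P\cup Q$ is the larger of the two ranks if they differ, and their common value plus one otherwise.

Every unit of a cluster of rank $r$ starts a path with at least $r$ edges inside that cluster. To see this by induction, let the cluster be $P\cup Q$ and let the unit lie in $P$. If $P$ has rank $r$, we are done. Otherwise $Q$ has rank at least $r-1$. Follow a path inside $P$ to an edge entering $Q$, cross it, and continue inside $Q$. It follows that, of two clusters that are not neighbours, at least one has rank at most $L$.

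We prove two statements by induction on the steps:

1. Each update for a neighbour $K$ of $P\cup Q$ gives $d(P\cup Q,K)\ge3\max(d(P,K),d(Q,K))$.
2. For every ordered pair $A,B$ of present clusters and every integer $r$ with $\operatorname{rank}A\le r\le L$,
$$-d(A,B)\le50^r\max(h(A),9h(B)).$$

Both hold initially, and the first excludes drops. Let $P,Q$ be fused at level $h$, which by induction is at least every earlier level. Values between neighbours are nonnegative. By Statement 2, all other values are at least $-9\cdot50^Lh=-h/b$. Thus, for every $K$,
$$d(P\cup Q,K)\ge5\max(d(P,K),d(Q,K))-2h.\tag{6}$$
For a neighbour $K$ the maximum is at least $h$, which proves Statement 1.

For Statement 2, first take $A=P\cup Q$ and $B=K$. Then $r\ge1$, and one of $P,Q$ has rank at most $r-1$. By (6),
$$-d(A,B)\le(45\cdot50^{r-1}+2)h\le50^rh.$$

Next take $A=K$ and $B=P\cup Q$. One of $P,Q$, say $P$, satisfies $9h(P)\le h$. This is clear if either is a singleton. Otherwise let $P$ be the one formed first. At that time it had a neighbour properly contained in $Q$, with value at least $3h(P)$. This neighbour was later enlarged at least once, and by Statement 1 each enlargement at least tripled the value. Hence $h\ge9h(P)$.

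Statement 2 for the pair $K,P$ now gives $-d(K,P)\le50^rh$. By (6),
$$-d(A,B)\le(5\cdot50^r+2)h\le9\cdot50^rh.$$
This completes the induction.

**(c)** A certificate that a vector is unsafe lists the fusions up to a drop, the neighbour at which the drop occurs, and the sign inside each absolute value in (1). Given these data, all values are linear forms in $D$, with rational coefficients of polynomial length. The existence of a suitable $D\ge0$ is then a homogeneous linear feasibility problem with one strict inequality, which may be scaled to have margin 1. Linear programming decides this in polynomial time, so the problem is in coNP.

For hardness we use the following NP-complete problem [Garey & Johnson, 1979, problem GT24]: given a bipartite graph $H$ with sides $U,V$ and an integer $k$, does $H$ contain a complete bipartite subgraph with $k$ vertices on each side? We may assume $2\le k\le\min(|U|,|V|)$.

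Put $E=U\cup V\cup\{Z\}$ and $n=|E|$. Make $U\cup\{Z\}$ and $V\cup\{Z\}$ cliques of $R$. Relate $X\in U$ to $Y\in V$ iff $XY$ is not an edge of $H$. Two clusters that are not neighbours are then the two sides of a complete bipartite subgraph of $H$. Take
$$\alpha_1=\alpha_2=\alpha=4^{n+1}n^2,\qquad\gamma=0,\qquad\beta=-c,\qquad c=2^k\alpha^{2-k}.$$
These numbers have polynomial length, and $c\le\alpha/4$.

Expanding (1) repeatedly gives
$$d(A,B)=S-c\sum_{(C,C')}\alpha^{i+j}h(C).\tag{7}$$
Here $S$ is a nonnegative combination of the initial entries in $A\times B$. In the sum, $C$ is a nonsingleton cluster contained in one of $A,B$, and $C'$ is a cluster contained in the other that was present when $C$ was formed. The numbers $i$ and $j$ count the fusions leading from $C$ and $C'$, respectively, up to $A$ or $B$. There are at most $n^2$ terms. We consider two cases.

*Case 1: the subgraph exists.* Let its sides be $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$, and put $X_{k+1}=Y_{k+1}=Z$. Let $v_0=1$ and $v_i=(2\alpha-c)^{i-1}$ for $i\ge1$. Define
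$$d(X_i,X_j)=d(Y_i,Y_j)=v_{i-1}\quad(1\le i<j\le k+1),\qquad d(X_i,Y_j)=0\quad(i,j\le k).$$
Give all other pairs the value $v_k$.

Put $K_i=\{X_1,\dots,X_i\}$ and $Q_i=\{Y_1,\dots,Y_i\}$, and form $K_2,Q_2,K_3,Q_3,\dots,K_k,Q_k$ in this order. By induction, $d(K_i,X_j)=d(Q_i,Y_j)=v_i$ for $j>i$, and the values to the unused units remain at least $v_k$. So these are valid fusions, at levels $v_1,v_1,\dots,v_{k-1},v_{k-1}$.

In (7) for $K_k,Q_k$ we have $S=0$. The term $C=K_2$, $C'=Q_1$ gives
$$d(K_k,Q_k)\le-c\alpha^{2k-3}=-2^k\alpha^{k-1}<-v_k.$$
Now fuse $Z$ with $Q_k$, at level $v_k$. The new value to the neighbour $K_k$ is $\alpha\bigl(v_k+d(K_k,Q_k)\bigr)-cv_k<0$. Thus the vector is unsafe.

*Case 2: the subgraph does not exist.* We show by induction that, after a fusion at level $h$, every value from the new cluster to a neighbour is at least $\alpha h/2$. For the steps already made, this implies that the levels are nondecreasing and that neighbours satisfy $d(A,B)\ge(\alpha/2)\max(h(A),h(B))$. In particular, each cluster has level at least $\alpha/2$ times that of either of its parts.

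Let $P,Q$ be fused at level $h$. By symmetry we may let $K$ be a neighbour of $P$. Put $M=d(P,K)\ge h$, so that $h(K),h(Q)\le2M/\alpha$. We claim that $d(Q,K)\ge-M/4$. This is clear if $Q$ and $K$ are neighbours.

Otherwise $\min(|Q|,|K|)\le k-1$. In each term of (7), the side containing $C$ has at least $i+2$ units and the other side has at least $j+1$. Hence $\min(i+1,j)\le k-2$.

Following the $i$ fusions above $C$ gives $M\ge(\alpha/2)^{i+1}h(C)$. If $j\ge1$, the first fusion above $C'$ occurs after $C$ is formed, so its level is at least $h(C)$. Following the remaining fusions above $C'$ gives $M\ge(\alpha/2)^jh(C)$. Using the larger of the two exponents, we obtain
$$\alpha^{i+j}h(C)\le2^n\alpha^{\min(i+1,j)-1}M\le2^n\alpha^{k-3}M.$$
By (7),
$$-d(Q,K)\le cn^22^n\alpha^{k-3}M\le n^24^nM/\alpha=M/4,$$
which proves the claim. Consequently
$$d(P\cup Q,K)\ge\alpha M-\alpha M/4-cM\ge\alpha M/2\ge\alpha h/2.$$
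The induction is complete, and the vector is safe. ∎

## REFERENCES

Batagelj, V. Note on ultrametric hierarchical clustering algorithms. *Psychometrika*, 1981, *46*, 351–352.

Chen, Z., & Van Ness, J. W. Metric admissibility and agglomerative clustering. *Communications in Statistics: Simulation and Computation*, 1994, *23*, 833–845.

Ferligoj, A., & Batagelj, V. Clustering with relational constraint. *Psychometrika*, 1982, *47*, 413–426.

Gagolewski, M., Cena, A., James, S., & Beliakov, G. Hierarchical clustering with OWA-based linkages, the Lance–Williams formula, and dendrogram inversions. *Fuzzy Sets and Systems*, 2023, *473*, 108740.

Garey, M. R., & Johnson, D. S. *Computers and intractability*. San Francisco: Freeman, 1979.

Lance, G. N., & Williams, W. T. A general theory of classificatory sorting strategies, 1. Hierarchical systems. *The Computer Journal*, 1967, *9*, 373–380.

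Milligan, G. W. Ultrametric hierarchical clustering algorithms. *Psychometrika*, 1979, *44*, 343–346.

Randriamihamison, N., Vialaneix, N., & Neuvial, P. Applicability and interpretability of Ward's hierarchical agglomerative clustering with or without contiguity constraints. *Journal of Classification*, 2021, *38*, 363–389. (Numbering as in arXiv:1909.10923.)
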